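\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{algorithm,algpseudocode,float,booktabs}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sym}{\operatorname{sym}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{The Sparsity Threshold of a Bregman Geometry: Optimal Methods and Lower Bounds for Non-Euclidean Sparsity-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an objective have condition number $\kappa$ relative to a Legendre kernel $h$. We determine how many nonzero entries a query-efficient method needs in order to match the best $r$-sparse objective value. The answer is given by a dilation index $\Lambda_h$ of the Bregman distance. For every kernel, a factor $11\Lambda_h(2\kappa)$ over $r$ suffices, independently of the dimension and the accuracy. If $h$ is strongly convex on bounded sets, then in the geometry generated by $h$ every factor below $\Lambda_h(\kappa)$ costs exponentially many queries, even with derivatives of all orders. Hence a finite factor exists exactly when the symmetry coefficient of $h$ is positive. For separable kernels with a scalar profile $\phi$ that is locally strongly convex away from zero, the threshold is found exactly: it equals $\sup_{t\neq0}\phi^*(\kappa t)/(\kappa\phi^*(t))$. It is attained by an explicit method that needs no global convexity. The threshold is $\kappa^{1/(p-1)}$ for $\|x\|_p^p$ and is infinite for the hyperbolic entropy. Finally, for separable kernels, Bregman gradient projection Newton pursuit is shown to have a global linear rate at a sufficiently large sparsity level, and to need at least $\kappa$ times the optimal level.
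\end{abstract}

\section{Introduction}

Signal recovery, feature selection and portfolio design all ask for a good decision that involves few variables. The common model is
\begin{equation}\label{eq:P}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le r,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. Problem \eqref{eq:P} is NP-hard \cite{Nat}. Global guarantees therefore allow the output to have $s\ge r$ nonzero entries, and require its value to be nearly as small as the optimal value of \eqref{eq:P}. A method is then judged by the ratio $s/r$ that it needs.

In Euclidean geometry this ratio is governed by the restricted condition number $\kappa$ of $f$. Greedy selection needs $O(\kappa\log(1/\varepsilon))$ for accuracy $\varepsilon$ \cite{SSZ}, and iterative hard thresholding needs $O(\kappa^2)$ \cite{JTK}. Liu and Barber \cite{LB} showed that the critical ratio is $\kappa^2$ for hard thresholding and $2\kappa-1$ for the best thresholding operator. Axiotis and Sviridenko \cite{AS21,AS22} reached $O(\kappa)$ by adaptive regularization. Lin, Mirrokni and Woodruff \cite{LMW} recently excluded $O(\kappa^{1-\gamma})$ for least squares, under a form of the Small-Set Expansion Hypothesis.

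Many objectives are well conditioned only relative to a non-quadratic kernel $h$ \cite{BBT,LFN}. In terms of Bregman distances, this means
\begin{equation}\label{eq:rel}
l\,D_h(x,x')\le D_f(x,x')\le L\,D_h(x,x'),\qquad \kappa:=L/l>1 .
\end{equation}
Bregman projections onto sparse vectors were used in \cite{BSTV} and, for separable kernels, in \cite{AP}. A restricted form of the left inequality in \eqref{eq:rel} was used in \cite{CFS} to study relaxations of the $\ell_0$ penalty. Chen, Han, Lv and Yao \cite{CHLY} combined Bregman sparse projections with Newton steps in their method BGPNP. Under \eqref{eq:rel}, for strongly convex $h$, they proved convergence to a stationary point with local linear and quadratic rates. They asked for global rates, and for linear convergence without convexity and without the assumption that the limit has exactly $s$ nonzero entries.

These algorithmic results concern stationarity. The global optimality criterion of \cite{CHLY} requires a step size of at least $1/l$, whereas the method takes steps below $1/L$. The basic question thus remains.
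{\it In which Bregman geometries can \eqref{eq:P} be solved globally with a bounded ratio $s/r$, and what is the best ratio?}

We answer it in terms of the index
\begin{equation}\label{eq:index}
\Lambda_h(K):=\inf\Big\{m\ge1:\ Km\,D_h\Big(a+\frac um,a\Big)\le D_h(a+u,a)\ \text{ for all }a,u\Big\},
\end{equation}
where $K\ge1$ and $\inf\emptyset=\infty$. Our contributions are the following.
\begin{enumerate}
\item[\rm(i)] {\it General kernels.} The ratio $11\Lambda_h(2\kappa)$ is achievable for every kernel, separable or not. If $h$ is strongly convex on bounded sets, the optimal ratio $\rho$ for the geometry generated by $h$ satisfies
\[
\Lambda_h(\kappa)\le\rho\le 11\Lambda_h(2\kappa)\le 11\Lambda_h(2)\Lambda_h(\kappa).
\]
It is finite if and only if the symmetry coefficient of $h$ is positive (Theorem \ref{thm:main}(i)). The lower bound is unconditional and covers randomized methods of any order, so Newton steps cannot overcome it.

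\item[\rm(ii)] {\it Separable kernels.} Let $h(x)=\sum_i\phi(x_i)$, with $\phi(0)=\phi'(0)=0$ and $\phi$ locally strongly convex away from $0$. Then the optimal ratio is exactly
\[
\sup_{t\ne0}\frac{\phi^*(\kappa t)}{\kappa\,\phi^*(t)}
\]
(Theorem \ref{thm:main}(ii)). It is attained by a method with explicit steps that needs \eqref{eq:rel} only on sparse vectors. For the Euclidean kernel it equals $\kappa$.

\item[\rm(iii)] {\it BGPNP.} For separable kernels and a large enough ratio, the values of BGPNP approach or pass the optimal value of \eqref{eq:P} at a global linear rate, with neither convexity nor a condition on the support of the limit. However, BGPNP can stall unless its ratio is at least $\kappa$ times the optimal one (Theorem \ref{thm:bgpnp}). For the kernel tested in \cite{CHLY}, the optimal ratio is $\kappa^2$, while BGPNP needs $\kappa^3$.
\end{enumerate}

Several ingredients have antecedents. Lemma \ref{lem:maurey} is a Bregman version of Maurey's empirical method \cite{Pis}, in the incremental form used for Banach spaces in \cite{DGDS}. Scaling conditions related to \eqref{eq:index} serve as hypotheses for accelerated and Frank--Wolfe methods in \cite{HRX,TPT}. Convex envelopes over sparse vectors and their randomized rounding appear, for quadratic kernels, in \cite{AFS,PWE}. The telescoping in Theorem \ref{thm:conv} follows \cite{LB,LFN}. Hiding a random set from an oracle is a standard device in submodular optimization \cite{FMV}. The difficulty here is to do it while preserving \eqref{eq:rel} for a prescribed kernel.

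Section 2 fixes the setting. Section 3 studies the dilation index and constructs a splitting of dual vectors. Section 4 turns the splitting into a method and analyzes BGPNP. Section 5 proves the lower bound and the threshold theorem, and Section 6 computes examples.

\section{Preliminaries}

Throughout, $f:\R^n\to\R$ is differentiable, $1\le r\le s$ are integers, $S_j:=\{x:\|x\|_0\le j\}$ and $(t)_+:=\max\{t,0\}$.

\subsection{Bregman Distance}

For a differentiable function $g$, put $D_g(x,x'):=g(x)-g(x')-\langle\nabla g(x'),x-x'\rangle$.

\begin{definition}[Kernel]
A kernel is a differentiable, strictly convex function $h:\R^n\to\R$ with $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
\end{definition}

These are the Legendre functions for which $h$ and its conjugate $h^*$ are both finite everywhere. The conjugate is again a kernel, and $\nabla h^*=(\nabla h)^{-1}$ \cite[Theorem 26.6]{Roc}. Finiteness of $h$ is forced once its domain contains $S_1$, and finiteness of $h^*$ makes every Bregman gradient step well defined. The symmetry coefficient of \cite{BBT} is
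\[
\sym(h):=\inf_{x\ne x'}D_h(x,x')/D_h(x',x)\in[0,1].
\]

The Bregman sparse projection and the sparse conjugate are
\[
\Pi_j(z):=\arg\min_{x\in S_j}D_h(x,z),\qquad h_j^*(\xi):=\max_{x\in S_j}\{\langle\xi,x\rangle-h(x)\}.
\]
The maximizers in $h_j^*(\xi)$ are the points of $\Pi_j(\nabla h^*(\xi))$, because
\begin{equation}\label{eq:fy}
D_h(x,\nabla h^*(\xi))=h(x)+h^*(\xi)-\langle\xi,x\rangle .
\end{equation}

A kernel is \emph{separable} if $h(x)=\sum_i\phi_i(x_i)$. Affine terms do not affect $D_h$, so in this case we always normalize $\phi_i(0)=\phi_i'(0)=0$. Then $\psi_i:=\phi_i^*$ satisfies $\psi_i(0)=\psi_i'(0)=0$, and $h_j^*(\xi)$ is the sum of the $j$ largest numbers $\psi_i(\xi_i)$. The projection of $\nabla h^*(\xi)$ keeps the corresponding entries $\psi_i'(\xi_i)$.

\subsection{Key Definitions}

\begin{definition}[Dilation indices]
The dilation index $\Lambda_h(K)$ is given by \eqref{eq:index}. The index at the origin $\Lambda_h^0(K)$ is given by the same formula with $a=0$ fixed.
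\end{definition}

The function $t\mapsto D_h(a+tu,a)/t$ is continuous and nondecreasing on $(0,\infty)$. Hence, when $\Lambda_h(K)<\infty$,
\begin{equation}\label{eq:dil}
D_h(a+tu,a)\le\frac tK\,D_h(a+u,a)\qquad\text{for }0\le t\le 1/\Lambda_h(K).
\end{equation}
For a normalized kernel $\phi$ on $\R$, the conjugate of $Km\,\phi(\cdot/m)$ is $Km\,\phi^*(\cdot/K)$. Conjugation reverses inequalities, so
\begin{equation}\label{eq:dual}
\Lambda_\phi^0(K)=\sup_{t\ne0}\frac{\phi^*(Kt)}{K\phi^*(t)} .
\end{equation}
For a separable kernel, $\Lambda_h^0=\max_i\Lambda_{\phi_i}^0$ and $\Lambda_h=\max_i\Lambda_{\phi_i}$.

Query complexity concerns families of kernels in growing dimension. We use two families.

\begin{definition}[Geometries]
For a kernel $\phi$ on $\R$, let $\mathcal S(\phi)$ consist of the kernels $\sum_{i=1}^n\phi(x_i)$, $n\ge1$. For any kernel $h$, the geometry $\mathcal G(h)$ generated by $h$ consists of all finite sums
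\[
H(x)=\sum\nolimits_j h(a_j+B_jx),\qquad x\in\R^n,\ n\ge1,
\]
in which the linear maps $B_j$ have no common nonzero null vector.
\end{definition}

Sums and affine substitutions preserve \eqref{eq:rel}, which makes $\mathcal G(h)$ the natural class attached to $h$. Every $H\in\mathcal G(h)$ is a kernel, and $\Lambda_H\le\Lambda_h$ by summing \eqref{eq:dil}.

A \emph{local oracle} for $f$ is one whose answer at $x$ is the same for any two functions that agree near $x$. It may return the value and every derivative that exists. Query points need not be sparse.

\begin{definition}[Sparsity threshold]\label{def:thr}
Let $\mathcal H$ be a family of kernels and $\kappa>1$. A ratio $\rho\ge1$ is achievable if some randomized algorithm does the following. It is given $H\in\mathcal H$ on $\R^n$, numbers $r,\varepsilon,l$ and $L=\kappa l$, and a local oracle for a function $f$ that satisfies \eqref{eq:rel} on $\R^n$ relative to $H$. After a number of queries polynomial in $n$ and $1/\varepsilon$, it returns $x\in S_{\lceil\rho r\rceil}$ such that, with probability at least $1/2$,
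\[
f(x)\le f(y)+\varepsilon L\,D_H(y,0)\qquad\text{for all }y\in S_r .
\]
The threshold $\rho(\mathcal H,\kappa)$ is the infimum of the achievable ratios.
\end{definition}

\section{Characterizations of the Dilation Index and Sparse Splittings}

We first record how the index grows and when it is finite. See \cite{Kin} for other conditions on the approximate symmetry that appears in (iii).

\begin{lemma}\label{lem:index}
Let $h$ be a kernel and $\Lambda=\Lambda_h$.
\begin{enumerate}
\item[\rm(i)] $\Lambda$ is nondecreasing, $\Lambda(KK')\le\Lambda(K)\Lambda(K')$, and $\Lambda(K)\ge K$.
\item[\rm(ii)] If $2<K\le K'$, then $\Lambda(K)\le20(K/K')\Lambda(K')$.
\item[\rm(iii)] For $K>1$, $\Lambda(K)$ is finite if and only if $\sym(h)>0$. In that case
\[
1+\frac{1-1/K}{\sym(h)}\le\Lambda(K)\le K^{1/\sym(h)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a point $a$ and a direction $u\ne0$, put $\varphi(t)=D_h(a+tu,a)$. Then $\varphi(0)=\varphi'(0)=0$ and $D_\varphi(t,\tau)=D_h(a+tu,a+\tau u)$. The three-point identity gives, for all real $\tau$ and $\delta$,
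\begin{equation}\label{eq:three}
0\le\delta\big(\varphi'(\tau+\delta)-\varphi'(\tau)\big)\le D_\varphi(\tau+2\delta,\tau).
\end{equation}

(i) Monotonicity is clear, and the product bound follows by applying \eqref{eq:dil} twice. Suppose that $\Lambda(K)<m<K$. Iterating \eqref{eq:dil} gives $D_h(a+m^{-j}u,a)\le(Km)^{-j}D_h(a+u,a)$. Hence $D_h(a+tu,a)=o(t^2)$ as $t\to0$, for all $a$ and $u$. By \eqref{eq:three}, $\varphi'$ has derivative zero everywhere. This contradicts strict convexity.

(ii) We may assume that $m=\Lambda(K')$ is finite and, by monotonicity, that $K'>20K$. Let $\delta=1/(4m)$ and $\tau\in[0,1/2]$. By \eqref{eq:three} and \eqref{eq:dil},
\[
\delta\big(\varphi'(\tau+\delta)-\varphi'(\tau)\big)\le\frac{D_\varphi(\tau+1/2,\tau)}{K'm}\le\frac{\varphi(1)}{K'm}.
\]
For $1/m\le t\le1/2$, adding $\lceil4mt\rceil\le5mt$ such increments yields
\[
\varphi(t)/t\le\varphi'(t)\le20mt\,\varphi(1)/K' .
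\]
Take $t=\min\{1/2,K'/(20Km)\}$, which is at least $1/m$ since $m\ge K'>2$ and $K'>20K$. Then $\varphi(t)\le t\varphi(1)/K$ for all $a,u$, so $\Lambda(K)\le\max\{2,20Km/K'\}$. Since $\Lambda(K)\ge K>2$, the claim follows.

(iii) We have $D_h(a,a+tu)=t\varphi'(t)-\varphi(t)$. If $\alpha=\sym(h)>0$, then $t\varphi'(t)\ge(1+\alpha)\varphi(t)$. Integration gives $\varphi(t)\le t^{1+\alpha}\varphi(1)$ on $[0,1]$, and so $\Lambda(K)\le K^{1/\alpha}$. Conversely, let $m=\Lambda(K)<\infty$. Then $m>1$, and convexity gives
\[
\varphi'(1)\ge\frac{\varphi(1)-\varphi(1/m)}{1-1/m}\ge\frac{m-1/K}{m-1}\,\varphi(1).
\]
Thus $\sym(h)\ge(1-1/K)/(m-1)>0$, which is the remaining inequality.
\end{proof}

The next lemma shows that averaging about $\Lambda_h(2K)$ independent samples divides a Jensen gap by $K$. No norm enters the statement.

\begin{lemma}[Bregman sampling]\label{lem:maurey}
Let $K>1$ and $\Lambda_h(2K)<\infty$. Let $y$ be a random vector with finitely many values and mean $w$, and put $J=\E h(y)-h(w)$. Then some convex combination $x$ of at most $11\Lambda_h(2K)$ independent copies of $y$, with deterministic weights, satisfies
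\[
\E h(x)-h(w)\le J/K .
\]
\end{lemma}

\begin{proof}
For such a combination $x$, write $e(x)=\E h(x)-h(w)$. Let $y'$ be a new copy of $y$, let $1\le K'\le2K$, and put $t=1/\Lambda_h(K')$ and $x'=x+t(y'-x)$. By \eqref{eq:dil},
\begin{align*}
h(x')&\le h(x)+t\langle\nabla h(x),y'-x\rangle+\frac t{K'}D_h(y',x)\\
&=(1-t)h(x)+\frac t{K'}h(y')+t\Big(1-\frac1{K'}\Big)\big(h(x)+\langle\nabla h(x),y'-x\rangle\big).
\end{align*}
Given $x$, the last bracket has mean $h(x)+\langle\nabla h(x),w-x\rangle\le h(w)$. Therefore
\begin{equation}\label{eq:contract}
e(x')-J/K'\le(1-t)\big(e(x)-J/K'\big).
\end{equation}

Let $I\ge0$ be the largest integer with $2^I<K$. For $0\le i\le I$, put $K_i=2^{1-i}K>2$ and $m_i=\Lambda_h(K_i)>2$. Start from one copy of $y$. Its gap is $J\le4J/K_I$, since $K_I\le4$. For $i=I,I-1,\dots,0$, perform $\lceil m_i\ln3\rceil$ steps with $K'=K_i$. By \eqref{eq:contract}, this phase lowers the bound on the gap from $4J/K_i$ to $2J/K_i$, which is the bound needed to start the next phase. The final gap is at most $2J/K_0=J/K$.

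Since $m_i>2$, we have $\lceil m_i\ln3\rceil\le1.6\,m_i$. By Lemma \ref{lem:index}, the number of copies used is at most
\[
1+1.6\,m_0\sum_{i\ge0}\min\{1,20\cdot2^{-i}\}=1+10\,m_0\le11\Lambda_h(2K).\qedhere
\]
\end{proof}

We now introduce the object on which the method rests.

\begin{definition}[Sparse splitting]
Let $K>1$. A pair $(\theta,v)$ is a $K$-splitting of $\xi\in\R^n$ if
\begin{equation}\label{eq:split}
\xi=\Big(1-\frac1K\Big)\theta+\frac1Kv\quad\text{and}\quad\Big(1-\frac1K\Big)h^*(\theta)+\frac1Kh_r^*(v)\le h_s^*(\xi).
\end{equation}
\end{definition}

Projections onto the nonconvex set $S_s$ do not satisfy the Pythagorean inequality. A splitting restores it, with a second point $w$ in place of the projection in one term.

\begin{lemma}[Fundamental inequality]\label{lem:pyth}
Let $(\theta,v)$ be a $K$-splitting of $\xi$. Put $z=\nabla h^*(\xi)$ and $w=\nabla h^*(\theta)$, and let $u\in\Pi_s(z)$. Then
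\[
D_h(u,z)+\Big(1-\frac1K\Big)D_h(y,w)\le D_h(y,z)\qquad\text{for all }y\in S_r .
\]
\end{lemma}

\begin{proof}
We have $D_h(y,w)=h(y)+h^*(\theta)-\langle\theta,y\rangle$ and $0\le h(y)+h_r^*(v)-\langle v,y\rangle$. Combine these with weights $1-1/K$ and $1/K$. By \eqref{eq:split},
\[
(1-1/K)D_h(y,w)\le h(y)-\langle\xi,y\rangle+h_s^*(\xi).
\]
By \eqref{eq:fy}, the right side equals $D_h(y,z)-D_h(u,z)$.
\end{proof}

The next two theorems construct splittings, first for all kernels and then, with the exact constant, for separable ones.

\begin{theorem}\label{thm:general}
Let $h$ be a kernel, $K>1$ and $s\ge11\Lambda_h(2K)\,r$. For $\xi\in\R^n$, the convex function
\[
\Psi(v)=\Big(1-\frac1K\Big)h^*\Big(\frac{K\xi-v}{K-1}\Big)+\frac1Kh_r^*(v)
\]
has a minimizer. Any minimizer $v$, with $\theta=(K\xi-v)/(K-1)$, gives a $K$-splitting of $\xi$.
\end{theorem}

\begin{proof}
The function $\Psi$ is finite and convex. It is coercive because $h^*$ is coercive and $h_r^*\ge-h(0)$. At a minimizer $v$, the optimality condition reads $w:=\nabla h^*(\theta)\in\partial h_r^*(v)$.

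Near $v$, the maximum defining $h_r^*$ may be restricted to a fixed compact subset of $S_r$. By Danskin's theorem, $\partial h_r^*(v)$ is the convex hull of the maximizers. Hence there is a random vector $y$ with finitely many values in $S_r$ such that
\[
\E y=w,\qquad h_r^*(v)=\langle v,w\rangle-\E h(y).
\]
Put $J=\E h(y)-h(w)$. Since $h^*(\theta)=\langle\theta,w\rangle-h(w)$, we obtain
\[
\Psi(v)=\langle\xi,w\rangle-h(w)-J/K .
\]
The random vector $x$ of Lemma \ref{lem:maurey} lies in $S_s$ and has mean $w$. Therefore $\Psi(v)\le\E[\langle\xi,x\rangle-h(x)]\le h_s^*(\xi)$.
\end{proof}

\begin{theorem}\label{thm:sep}
Let $h$ be separable, $K>1$ and $s\ge\Lambda_h^0(K)\,r$. For $\xi\in\R^n$, let $\lambda$ be the $(s+1)$-th largest of the numbers $c_i=\psi_i(\xi_i)$, with $\lambda=0$ if $s\ge n$. Put
\begin{equation}\label{eq:explicit}
\sigma_i=\begin{cases}1,&c_i\le\lambda,\\ \max\{\lambda/c_i,1/K\},&c_i>\lambda,\end{cases}
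\qquad\theta_i=\frac{K(1-\sigma_i)}{K-1}\,\xi_i,\qquad v_i=K\sigma_i\xi_i .
\end{equation}
Then $(\theta,v)$ is a $K$-splitting of $\xi$, and $\nabla h^*(\theta)\in S_s$.
\end{theorem}

\begin{proof}
The identity in \eqref{eq:split} is immediate. At most $s$ indices have $c_i>\lambda$, and all others have $\psi_i'(\theta_i)=\psi_i'(0)=0$. Thus $\nabla h^*(\theta)\in S_s$. Put $m=\Lambda_h^0(K)\ge1$. We claim that
\begin{equation}\label{eq:coord}
\Big(1-\frac1K\Big)\psi_i(\theta_i)+\Big(\frac{\psi_i(v_i)}K-m\lambda\Big)_+\le(c_i-\lambda)_+ .
\end{equation}

{\bf Case 1}: $\sigma_i>1/K$. Then $\sigma_ic_i=\min\{c_i,\lambda\}$. By \eqref{eq:dual} and convexity,
\[
\psi_i(v_i)/K\le m\,\psi_i(\sigma_i\xi_i)\le m\sigma_ic_i\le m\lambda ,
\]
so the second term of \eqref{eq:coord} vanishes. Since $K(1-\sigma_i)/(K-1)\in[0,1]$, convexity bounds the first term by $(1-\sigma_i)c_i=(c_i-\lambda)_+$.

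{\bf Case 2}: $\sigma_i=1/K$. Then $c_i\ge K\lambda$ and $\theta_i=v_i=\xi_i$. The left side of \eqref{eq:coord} equals $c_i-\min\{c_i/K,m\lambda\}\le c_i-\lambda$.

Finally,
\[
\frac{h_r^*(v)}K\le rm\lambda+\sum_i\Big(\frac{\psi_i(v_i)}K-m\lambda\Big)_+,\qquad h_s^*(\xi)=s\lambda+\sum_i(c_i-\lambda)_+ .
\]
Summing \eqref{eq:coord} and using $rm\le s$ proves \eqref{eq:split}.
\end{proof}

For the Euclidean kernel, the map $\xi\mapsto\theta$ in \eqref{eq:explicit} is a rescaled and capped form of Breiman's nonnegative garrote \cite{Bre}.

\section{A Non-Euclidean Gradient Splitting Pursuit Method}

The method produces its candidates by the same Bregman gradient projection as BGPNP. It differs in where it takes the next gradient: it uses the point supplied by the splitting.

\begin{algorithm}[H]
\caption{Bregman Gradient Splitting Pursuit}\label{alg}
\begin{algorithmic}[1]
\Require Kernel $h$, levels $r\le s$, constants $L>0$ and $K>1$. Set $w^0=x^0=0$.
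\For{$k=0,1,2,\dots$}
\State \textbf{Gradient projection}: put $\xi^k=\nabla h(w^k)-\frac1L\nabla f(w^k)$ and choose $u^k\in\Pi_s(\nabla h^*(\xi^k))$.
\State \textbf{Splitting}: find a $K$-splitting $(\theta^k,v^k)$ of $\xi^k$ and put $w^{k+1}=\nabla h^*(\theta^k)$.
\State \textbf{Pursuit}: choose $x^{k+1}\in S_s$ with $f(x^{k+1})\le\min\{f(x^k),f(u^k)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In the last step one may keep the better of $x^k$ and $u^k$, or improve it by a Newton step on its support.

\subsection{Convergence Analysis}

The following theorem gives the global guarantee.

\begin{theorem}\label{thm:conv}
Let $K\ge\kappa$ and $q=(1-1/\kappa)/(1-1/K)\in(0,1]$. Assume one of the following.
\begin{enumerate}
\item[\rm(a)] $h$ is any kernel, $s\ge11\Lambda_h(2K)\,r$, and \eqref{eq:rel} holds on $\R^n$.
\item[\rm(b)] $h$ is separable, $s\ge\Lambda_h^0(K)\,r$, the splitting is \eqref{eq:explicit}, and \eqref{eq:rel} holds for $x,x'\in S_s$.
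\end{enumerate}
Then Algorithm \ref{alg} is well defined, and for all $N\ge1$ and $y\in S_r$,
\begin{equation}\label{eq:rate}
f(x^N)-f(y)\le\frac{q^N}{1+q+\dots+q^{N-1}}\,L\,D_h(y,0).
\end{equation}
The fraction equals $1/N$ if $K=\kappa$. It decays geometrically if $K>\kappa$, and it is at most $(1-\frac1{2\kappa})^N$ if $K=2\kappa$.
\end{theorem}

\begin{proof}
Splittings exist by Theorems \ref{thm:general} and \ref{thm:sep}. In case (b), the points $w^k$, $u^k$ and $y$ all lie in $S_s$. So in both cases \eqref{eq:rel} applies to the pairs $(u^k,w^k)$ and $(y,w^k)$. Define
\[
M_k(x)=f(w^k)+\langle\nabla f(w^k),x-w^k\rangle+L\,D_h(x,w^k),\qquad\Delta_k=D_h(y,w^k).
\]
By \eqref{eq:rel}, $f(u^k)\le M_k(u^k)$ and $M_k(y)\le f(y)+(L-l)\Delta_k$. By \eqref{eq:fy}, $M_k$ differs from $L\,D_h(\cdot,\nabla h^*(\xi^k))$ by a constant. Lemma \ref{lem:pyth} therefore gives $M_k(u^k)+L(1-1/K)\Delta_{k+1}\le M_k(y)$. For $k<N$ it follows that
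\[
f(x^N)-f(y)\le f(u^k)-f(y)\le L(1-1/K)(q\Delta_k-\Delta_{k+1}).
\]
Multiply by $q^{N-1-k}$ and sum over $k<N$. The right side telescopes to $L(1-1/K)(q^N\Delta_0-\Delta_N)\le Lq^N\Delta_0$, which proves \eqref{eq:rate}. For $K=2\kappa$ we have $q=1-1/(2\kappa-1)$.
\end{proof}

\begin{remark}
In case (b), $f$ need not be convex, and an iteration costs one value and one gradient of $f$, $O(n)$ scalar evaluations and one selection. In case (a), the theorem bounds the number of queries to $f$ but not the running time. The splitting is then a convex problem that does not involve $f$, and its subgradients are obtained from Bregman sparse projections. As in \cite{CHLY}, these projections are taken as given. They can be NP-hard for a nonseparable kernel \cite{AP}.
\end{remark}

\subsection{Linear Convergence and Limitations of BGPNP}

Let $s\le n$ and $x^0\in S_s$. The iterates of BGPNP satisfy
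\begin{equation}\label{eq:bgpnp}
\begin{gathered}
u^k\in\Pi_s\big(\nabla h^*(\nabla h(x^k)-\alpha_k\nabla f(x^k))\big),\qquad0<\underline\alpha\le\alpha_k\le1/L,\\
f(x^{k+1})\le f(u^k),\qquad|\supp(x^{k+1})\cup\supp(u^k)|\le s,
\end{gathered}
\end{equation}
where $\underline\alpha$ is the lower step size bound of \cite{CHLY}. The next theorem applies to every iteration of this form.

\begin{theorem}\label{thm:bgpnp}
\begin{enumerate}
\item[\rm(i)] Let $h$ be separable and let \eqref{eq:rel} hold for $x,x'\in S_s$. Put $K=1/(l\underline\alpha)$ and assume $s\ge2K\Lambda_h(2K)\,r$. Then for all $k$ and all $y\in S_r$,
\[
f(x^{k+1})-f(y)\le\Big(1-\frac1{\Lambda_h(2K)}\Big)\big(f(x^k)-f(y)\big).
\]
\item[\rm(ii)] Let $\phi$ be a kernel on $\R$ and $s<\kappa\Lambda_\phi^0(\kappa)\,r$. There are $h\in\mathcal S(\phi)$, a function $f$ satisfying \eqref{eq:rel} everywhere, and a point $x^0\in S_s$ with $f(x^0)>\min_{S_r}f$, such that \eqref{eq:bgpnp} forces $x^k=x^0$ for all $k$.
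\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $x=x^k$ and $t=1/\Lambda_h(2K)$. Choose index sets $I\supseteq\supp(x)$ and $T\supseteq\supp(y)$ with $|I|=s$ and $|T|=r$. Let $j=|T\setminus I|$, and let $Z$ be a uniformly random $j$-element subset of $I\setminus T$. Each index of $I\setminus T$ lies in $Z$ with probability
\[
\pi=\frac j{s-r+j}\le\frac rs\le\frac t{2K}.
\]
With $t'=(t-\pi)/(1-\pi)\in[0,t]$, define
\[
z_i=\begin{cases}0,&i\in Z,\\(1-t')x_i,&i\in I\setminus(T\cup Z),\\x_i+t(y_i-x_i),&\text{otherwise}.\end{cases}
\]
Then $z\in S_s$ and $\E z=x+t(y-x)$. Recall that $y_i=0$ on $I\setminus T$. Applying \eqref{eq:dil} in each coordinate outside $Z$ gives
\[
\E D_h(z,x)\le\Big(\pi+\frac t{2K}\Big)D_h(y,x)\le t\,l\,\alpha_k\,D_h(y,x).
\]
The point $u^k$ minimizes $\langle\nabla f(x),\cdot-x\rangle+D_h(\cdot,x)/\alpha_k$ over $S_s$, and $L\le1/\alpha_k$. Hence
\begin{align*}
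f(x^{k+1})\le f(u^k)&\le f(x)+\E\big[\langle\nabla f(x),z-x\rangle+D_h(z,x)/\alpha_k\big]\\
&\le f(x)+t\big[\langle\nabla f(x),y-x\rangle+l\,D_h(y,x)\big]\\
&\le f(x)+t\big(f(y)-f(x)\big).
\end{align*}

(ii) Let $\psi=\phi^*$. By \eqref{eq:dual} and continuity, there are $t\ne0$ and $t'$ strictly between $0$ and $t$ with $r\psi(\kappa t')>s\psi(t)$. Take $n=s+r+1$ and
\[
f(x)=l\sum_{i\le s}\big(\phi(x_i)-tx_i\big)+l\sum_{s<i<n}\big(\phi(x_i)-\kappa t'x_i\big)+L\phi(x_n).
\]
Then \eqref{eq:rel} holds, and both constants are attained. Let $x_i^0=\psi'(t)\neq0$ for $i\le s$ and $x_i^0=0$ otherwise. For $0<\alpha\le1/L$, the entries of $\nabla h(x^0)-\alpha\nabla f(x^0)$ in the three groups are $t$, $\alpha Lt'$ and $0$. Since $\psi(\alpha Lt')<\psi(t)$, the projection is unique and equals $x^0$. Moreover, $x^0$ is the unique minimizer of $f$ among vectors supported on $\{1,\dots,s\}$. So the iteration never moves. Finally, $f(x^0)=-ls\psi(t)>-lr\psi(\kappa t')\ge\min_{S_r}f$.
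\end{proof}

\begin{remark}
If $f$ has an $r$-sparse minimizer over $S_s$, part (i) gives Q-linear convergence to the global optimal value from every starting point. This minimizer has fewer than $s$ nonzero entries, and $f$ may be nonconvex. In this regime, part (i) answers the questions on linear convergence raised in \cite{CHLY}.
\end{remark}

\section{Lower Bounds and the Sparsity Threshold}

We construct a function that is almost always zero near a given point, yet nearly equals the kernel at one hidden sparse vector. Up to a small error, its curvature lies between zero and that of the kernel.

\begin{lemma}[Hidden curvature]\label{lem:mask}
Let $\phi$ be a normalized kernel on $\R$ that is strongly convex on compact subintervals of $(0,\infty)$. Let $a>0$ and $0<\eta<1$. There are an integer $d$ and a constant $c>0$ with the following property. For $r\ge1$, let $n=dr$ and $H(x)=\sum_{i=1}^n\phi(x_i)$. Divide $\{1,\dots,n\}$ into $r$ blocks of size $d$, and let $T$ contain one index from each block, chosen uniformly and independently. Then there are $C^1$ functions $G_T:\R^n\to\R$ such that:
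\begin{enumerate}
\item[\rm(i)] $G_T+\eta H$ and $(1+\eta)H-G_T$ are convex;
\item[\rm(ii)] $G_T(a\mathbf 1_T)\ge(1-\eta)\,r\phi(a)$, where $\mathbf 1_T$ is the indicator vector of $T$;
\item[\rm(iii)] for each fixed $x\in\R^n$, with probability at least $1-e^{-cr}$ the function $G_T$ vanishes on a neighborhood of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: a bounded copy of $\phi$.} Choose $b\in(0,a/2)$ with $a\phi'(2b)\le\eta\phi(a)/2$. Let $c_0>0$ be a modulus of strong convexity of $\phi$ on $[b,2b]$. Define $g$ by $g(0)=0$ and
\[
g'(t)=\begin{cases}0,&t\le b,\\c_0(t-b),&b\le t\le2b,\\c_0b+\phi'(t)-\phi'(2b),&2b\le t\le a,\\\big(g'(a)-\frac\eta2(\phi'(t)-\phi'(a))\big)_+,&t\ge a.\end{cases}
\]
The function $g'$ is continuous and nonnegative. Since $\phi'(t)\to\infty$, it vanishes outside some interval $[b,a']$. Thus $0\le g\le M$ for some $M$. Both $\phi'-g'$ and $g'+\frac\eta2\phi'$ are nondecreasing. Also $\phi'-g'\le\phi'(2b)$ on $[0,a]$, so
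\begin{equation}\label{eq:ga}
g(a)\ge(1-\eta/2)\phi(a).
\end{equation}

The ratio $(g')^2/g$ equals $2c_0$ on $(b,2b]$ and is bounded on $[2b,\infty)$. Let $\omega$ equal a positive modulus of strong convexity of $\phi$ on $[b,a']$, and $0$ elsewhere. Then $\omega\le\phi''$ in the sense of distributions, and $(g')^2\le Cg\omega$ for some $C>0$. Let $\tilde g$ and $\tilde\phi$ be the convolutions of $g$ and $\phi$ with one smooth, compactly supported probability density. Then
\begin{equation}\label{eq:moll}
-\frac\eta2\tilde\phi''\le\tilde g''\le\tilde\phi'',\qquad(\tilde g')^2\le C\,\tilde g\,\tilde\phi'' .
\end{equation}
The last bound follows by convolving $|g'|\le\sqrt{Cg\omega}$ and applying the Cauchy--Schwarz inequality.

{\bf Step 2: a slow switch.} Since $\int_2^\infty dz/z$ diverges, there are $R>2$ and a convex $C^2$ function $\Gamma$ on $\R$ with
\[
\Gamma=0\text{ on }(-\infty,2],\qquad\Gamma'=1\text{ on }[R,\infty),\qquad z\Gamma''(z)\le\frac\eta{8C}.
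\]
For $z\ge0$ it satisfies $0\le\Gamma'(z)\le1$, $0\le z\Gamma'(z)-\Gamma(z)\le R$ and $\Gamma(z)\ge z-R$. Put $d=\lceil4R/\eta\rceil$ and define
\[
A(x)=\sum_{i\in T}g(x_i),\qquad B(x)=\frac1d\Big(r\,g(a)+\sum_{i=1}^ng(x_i)\Big),\qquad G_T=B\,\Gamma(A/B).
\]
None of $g,M,C,\Gamma,R,d$ depends on $r$.

{\bf Step 3: proof of (i).} Replace each $g(x_i)$ by $\tilde g(x_i)$ and each $\phi(x_i)$ by $\tilde\phi(x_i)$, keeping the constant $r\,g(a)$. Convexity passes to pointwise limits, so it suffices to treat these smooth functions. Fix a point $x$ and a direction $u$, and let dots denote derivatives in that direction. Put $Q=\ddot H=\sum_i\tilde\phi''(x_i)u_i^2$ and $z=A/B$. By \eqref{eq:moll} and the Cauchy--Schwarz inequality,
\[
-\frac\eta2Q\le\ddot A\le Q,\qquad|\ddot B|\le\frac Qd,\qquad\dot A^2\le CAQ,\qquad\dot B^2\le\frac{CBQ}d .
\]
Differentiating twice gives
\[
\ddot G_T=\Gamma'(z)\ddot A-\big(z\Gamma'(z)-\Gamma(z)\big)\ddot B+\frac{\Gamma''(z)}B(\dot A-z\dot B)^2 .
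\]
The first term lies in $[-\eta Q/2,Q]$. The second has absolute value at most $RQ/d\le\eta Q/4$. The third is nonnegative and vanishes unless $z\le R\le d$, in which case it is at most
\[
\frac{2\Gamma''(z)}B\Big(CAQ+\frac{z^2CBQ}d\Big)=2C\,z\Gamma''(z)\Big(1+\frac zd\Big)Q\le\frac\eta2Q .
\]
Hence $-\eta Q\le\ddot G_T\le(1+\eta)Q$, which proves (i).

{\bf Step 4: proof of (ii).} At $a\mathbf 1_T$ we have $A=r\,g(a)$ and $B=2r\,g(a)/d$. By \eqref{eq:ga},
\[
G_T(a\mathbf 1_T)\ge A-RB\ge(1-\eta/2)\,r\,g(a)\ge(1-\eta)\,r\phi(a).
\]

{\bf Step 5: proof of (iii).} For fixed $x$, the number $B(x)$ is deterministic. The number $A(x)$ is a sum of $r$ independent variables in $[0,M]$, with mean $B(x)-r\,g(a)/d$. Since $e^t\le1+2t$ on $[0,1]$, we have $\E e^{A/M}\le e^{2\E A/M}$. Markov's inequality gives
\[
\mathbb P\big(A(x)\ge2B(x)\big)\le e^{-cr},\qquad c=\frac{2g(a)}{dM}.
\]
If $A(x)<2B(x)$, then by continuity $A/B<2$ near $x$, and $G_T=0$ there.
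\end{proof}

Subtracting a multiple of $G_T$ from a separable objective yields the hard instances.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Let $\phi$ be a kernel on $\R$ that is strongly convex on compact intervals not containing $0$. Let $\kappa>1$ and $1\le\rho<\Lambda_\phi^0(\kappa)$. There are an integer $d$ and a constant $c>0$ such that the following holds for every $r\ge1$, with $n=dr$ and $H(x)=\sum_{i=1}^n\phi(x_i)$.

For every randomized algorithm that makes at most $N$ queries to a local oracle and returns $x$ with $\|x\|_0\le\rho r$, there are a function $f$ with $D_H\le D_f\le\kappa D_H$ and a nonzero $y\in S_r$ such that
\[
f(x)\ge f(y)+c\,D_H(y,0)
\]
with probability at least $1-(N+1)e^{-cr}$.
\end{theorem}

\begin{proof}
Normalize $\phi$ and put $\psi=\phi^*$. By \eqref{eq:dual}, there is $t\ne0$ with $\psi(t)>\rho\kappa\psi(t/\kappa)$. After the change of variables $x\mapsto-x$ if necessary, $t>0$. Put $a=\psi'(t)>0$, so that $ta-\phi(a)=\psi(t)$. For $0<\eta<1$, put
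\[
\mu=\frac{\kappa-1}{1+2\eta},\qquad\kappa_\eta=1+\mu(1+\eta).
\]
Since $\kappa_\eta\to\kappa$ as $\eta\to0$, we can fix $\eta$ such that
\[
\gamma:=\psi(t)-2\eta\mu\phi(a)-\rho\kappa_\eta\psi(t/\kappa_\eta)>0 .
\]
Apply Lemma \ref{lem:mask}, call its probability constant $c_1$, and define
\[
f_0(x)=\kappa_\eta H(x)-t\sum_ix_i,\qquad f_T=f_0-\mu G_T .
\]
By part (i) of the lemma, $D_H\le D_{f_T}\le\kappa D_H$. By part (ii), the vector $y=a\mathbf 1_T\in S_r$ satisfies
\[
f_T(y)\le-r\big(\psi(t)-2\eta\mu\phi(a)\big).
\]
On the other hand, minimizing in each coordinate gives $f_0(x)\ge-\rho r\kappa_\eta\psi(t/\kappa_\eta)$ whenever $\|x\|_0\le\rho r$.

Fix the random bits of the algorithm and run it on $f_0$. This produces at most $N$ query points and an output $x$, none of which depends on $T$. By part (iii) and a union bound, with probability at least $1-(N+1)e^{-c_1r}$ the functions $f_T$ and $f_0$ agree near all these points. In that event the algorithm makes the same queries on $f_T$, receives the same answers and returns the same $x$. Moreover,
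\[
f_T(x)-f_T(y)=f_0(x)-f_T(y)\ge\gamma r=\frac\gamma{\phi(a)}D_H(y,0).
\]
Averaging over the random bits shows that some fixed $T$ has the stated property, with $c=\min\{c_1,\gamma/\phi(a)\}$.
\end{proof}

We can now determine the thresholds of Definition \ref{def:thr}.

\begin{theorem}[Sparsity threshold]\label{thm:main}
Let $\kappa>1$.
\begin{enumerate}
\item[\rm(i)] Every kernel $h$ satisfies $\rho(\mathcal G(h),\kappa)\le11\Lambda_h(2\kappa)$. If $h$ is strongly convex on bounded sets, then
\[
\Lambda_h(\kappa)\le\rho(\mathcal G(h),\kappa)\le11\Lambda_h(2\kappa)\le11\Lambda_h(2)\Lambda_h(\kappa).
\]
For such $h$ there are only two possibilities. If $\sym(h)>0$, the threshold is at most $11(2\kappa)^{1/\sym(h)}$ for every $\kappa>1$. If $\sym(h)=0$, it is infinite for every $\kappa>1$.
\item[\rm(ii)] If $\phi$ is a normalized kernel on $\R$ that is strongly convex on compact intervals not containing $0$, then
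\[
\rho(\mathcal S(\phi),\kappa)=\Lambda_\phi^0(\kappa)=\sup_{t\ne0}\frac{\phi^*(\kappa t)}{\kappa\,\phi^*(t)} .
\]
\end{enumerate}
In both parts, each ratio below the stated lower bound requires $e^{\Omega(n)}$ queries at some fixed accuracy.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:conv} with $K=\kappa$ and $N=\lceil1/\varepsilon\rceil$. For (i) we also use $\Lambda_H\le\Lambda_h$ for $H\in\mathcal G(h)$.

For the lower bound in (ii), let $1\le\rho<\rho'<\Lambda_\phi^0(\kappa)$. Then $\lceil\rho r\rceil\le\rho'r$ for large $r$. Apply Theorem \ref{thm:lower} with $\rho'$ and fix $\varepsilon<c/\kappa$. Success with probability $1/2$ then requires $N+1\ge\frac12e^{cn/d}$.

For the lower bound in (i), let $1\le\rho<\Lambda_h(\kappa)$. There are $a$ and $u\ne0$ with $\kappa\rho\,D_h(a+u/\rho,a)>D_h(a+u,a)$. The function $\phi(t)=h(a+tu)$ is a kernel on $\R$ that is strongly convex on bounded sets, and $\Lambda_\phi^0(\kappa)>\rho$. Taking $B_jx=x_ju$ shows that $\mathcal S(\phi)\subseteq\mathcal G(h)$, so the preceding paragraph applies. The remaining claims are Lemma \ref{lem:index}(i) and (iii).
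\end{proof}

\section{Examples}

Table \ref{tab} lists the indices of some common kernels. Its middle column is the exact threshold for $\mathcal S(\phi)$. The constants in $\Theta(\cdot)$ depend only on the kernel.

\begin{table}[H]
\centering
\caption{Dilation indices of scalar kernels for $\kappa>1$.}\label{tab}
\begin{tabular}{lcc}
\toprule
$\phi(t)$&$\Lambda_\phi^0(\kappa)$&$\Lambda_\phi(\kappa)$\\
\midrule
$t^2/2$&$\kappa$&$\kappa$\\
$|t|^p$, $1<p<2$&$\kappa^{1/(p-1)}$&$\Theta(\kappa^{1/(p-1)})$\\
$|t|^p$, $p>2$&$\kappa^{1/(p-1)}$&$\Theta(\kappa)$\\
$t^2/2+\frac{2\beta}3|t|^{3/2}$, $\beta>0$&$\kappa^2$&$\Theta(\kappa^2)$\\
$\cosh t-1$&$\kappa$&$\infty$\\
$t\operatorname{arsinh}t-\sqrt{1+t^2}+1$&$\infty$&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Power kernels]\rm
For $\phi(t)=|t|^p$, homogeneity gives $\Lambda_\phi^0(\kappa)=\kappa^{1/(p-1)}$. The upper bounds on $\Lambda_\phi$ follow from the standard estimate $D_\phi(a+u,a)\asymp u^2(|a|+|u|)^{p-2}$, and the lower bounds from $\Lambda_\phi(\kappa)\ge\max\{\kappa,\Lambda_\phi^0(\kappa)\}$. For $p>2$ the threshold of $\mathcal S(\phi)$ is sublinear in $\kappa$. Thus the linear barrier of the Euclidean theory does not hold in every geometry.
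\end{example}

\begin{example}[The kernel tested in \cite{CHLY}]\rm
For $\phi(t)=t^2/2+\frac{2\beta}3|t|^{3/2}$ and $m\ge1$, the ratio $m\phi(u/m)/\phi(u)$ is at most $m^{-1/2}$ and tends to this value as $u\to0$. So the threshold is $\kappa^2$ for every $\beta>0$. The index of a sum is at most the larger index of its terms, so $\Lambda_\phi(\kappa)=\Theta(\kappa^2)$. By Theorem \ref{thm:bgpnp}, BGPNP can stall whenever $s<\kappa^3r$, and a level of order $\kappa^3r$ suffices when $\underline\alpha$ is of order $1/L$.
\end{example}

\begin{example}[Polynomial kernels]\rm
Let $h$ be any polynomial kernel, such as the nonseparable kernel $\frac14\|x\|^4+\frac12\|x\|^2$ of \cite{BSTV}, and let $\varphi(t)=D_h(a+tu,a)$. Equivalence of norms on polynomials of bounded degree gives
\[
\max_{[0,1]}\varphi''\le C\int_0^1(1-t)\varphi''(t)\,dt=C\varphi(1),
\]
where $C\ge2$ depends only on the degree. Hence $\kappa\le\Lambda_h(\kappa)\le C\kappa/2$, and $s=O(\kappa r)$ suffices in every dimension.
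\end{example}

\begin{example}[Exponential and entropic kernels]\rm
For $\phi=\cosh-1$, the power series gives $\Lambda_\phi^0(\kappa)=\kappa$. For $0<t<1$, the ratio $D_\phi(a+tu,a)/D_\phi(a+u,a)$ tends to $t$ when first $a\to\infty$ and then $u\to-\infty$. Hence $\Lambda_\phi(\kappa)=\infty$, although $\phi$ is strongly convex. The last row of the table is the hyperbolic entropy. Its conjugate is $\cosh-1$, so \eqref{eq:dual} is infinite. For this kernel no finite ratio is achievable, however close $\kappa$ is to $1$.
\end{example}

\section{Conclusions}

The dilation index of a Bregman distance determines how much sparsity must be given up to solve \eqref{eq:P} globally. It gives the exact threshold for separable kernels, and the threshold up to a factor independent of $\kappa$ for general geometries. The symmetry coefficient, introduced to choose step sizes, decides whether the latter is finite. Higher-order information does not move these thresholds. A kernel should therefore be judged by its index at the relative condition number, and not by that number alone. The exact constant for nonseparable geometries remains open, as does the question of which nonseparable kernels admit projections and splittings computable in polynomial time.

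\end{document}
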